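# On the complexity parameter of network flows and sums of Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one Siegel cone can replace many second-order cones. For an $n\times m$ matrix $A$ of rank $n$ without zero columns, we add the $m$ capacity constraints of a flow with values in $\mathbb R^d$ into one $n\times n$ Schur complement. The set of feasible demands is unchanged if and only if $A$ is unimodular. A second Siegel step gives an exact formulation of the dual of the Euclidean location problem with $n$ facilities. If the optimal value is positive, this formulation has an explicit barrier with parameter $n+1$, regardless of $m$ and $d$, and no conic lift has a smaller parameter than ours. For instances with $m$ distinct terms, affinely independent anchors and $d\ge 2m$, second-order cone lifts need parameter at least $m$, and symmetric cone lifts at least $\sqrt{m/6}$.

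*Key words:* Siegel cone, homogeneous cones, self-concordant barriers, unimodular matrices, network flows, sums of norms

## 1. Introduction

Pólik and Terlaky [14] rewrote the Schur complements in Ramana's dual as Siegel cone constraints, which roughly halves the complexity parameter. The parameter of such a constraint, $X\succeq U^TU$, does not depend on the number of rows of $U$. This suggests a question: can many separate constraints be stored in the rows of one matrix $U$ without changing the optimization problem?

We show that on networks they can. The aggregated constraint is weaker than the original ones, but it has the same image under the constraint matrix exactly when that matrix is unimodular (Theorem 3.4). Theorem 3.5 extends the construction to the Euclidean multifacility location problem. For $n$ facilities, relative accuracy $\varepsilon$ then takes $\mathcal O(\sqrt n\log(2n/\varepsilon))$ Newton steps, for any number of terms and in any dimension. For the geometric median the barrier parameter is 2.

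Section 4 proves that our cones have the least possible parameter, apart from location problems with optimal value zero. It also exhibits instances on which symmetric cones are worse by an unbounded factor.

### 1.1. Notations

We write $\mathbb S^n_+$ for the cone of $n\times n$ positive semidefinite matrices, $X\bullet Y=\operatorname{Tr}(X^TY)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Cones are closed, convex, pointed and solid. The *complexity parameter* $\vartheta(\mathcal K)$ is the infimum of the parameters of the logarithmically homogeneous self-concordant barriers of $\mathcal K$. A *lift* of a convex set $C$ over $\mathcal K$ is a representation $C=\pi(\mathcal K\cap\mathcal H)$, where $\mathcal H$ is an affine subspace and $\pi$ is linear [7].

## 2. The second-order cone formulation

Throughout, $A\in\mathbb R^{n\times m}$ has rank $n$ and nonzero columns $a_1,\dots,a_m$. The weights $c_1,\dots,c_m$ are positive, and $u=(u_1,\dots,u_m)$ is a tuple of vectors in $\mathbb R^d$.

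### 2.1. Flows and locations

The set of feasible *demands* is
$$\mathcal Z=\Big\{\sum_l c_la_lu_l^T:\ \|u_l\|\le1,\ l=1,\dots,m\Big\}\subset\mathbb R^{n\times d}.$$
Its support function is $Y\mapsto\sum_l c_l\|Y^Ta_l\|$. If $A$ is the incidence matrix of a connected directed graph with one row deleted, then $c_lu_l$ is the flow on arc $l$. For $d=1$, general finite lower and upper bounds on the flow only translate $\mathcal Z$.

The *location problem* places $n$ facilities $y_1,\dots,y_n\in\mathbb R^d$, the rows of $Y$, so as to attain
$$F^*=\min_Y F(Y),\qquad F(Y)=\sum_l c_l\|Y^Ta_l-p_l\|. \tag{LOC}$$
Each term is of one of two kinds:

- a distance between two facilities, with $a_l=e_i-e_j$ and $p_l=0$;
- a distance from a facility to a given *anchor* $p_l$, with $a_l=e_i$.

Let $\mathcal A$ index the terms of the second kind. The case $n=1$ is the geometric median, or Fermat–Weber, problem. The dual object of (LOC) is
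$$\mathcal W=\Big\{\Big(\sum_l c_la_lu_l^T,\ \sum_l c_lp_l^Tu_l\Big):\ \|u_l\|\le1,\ l=1,\dots,m\Big\}.$$
Indeed, $F(Y)=\max\{Y\bullet M-w:(M,w)\in\mathcal W\}$ and $F^*=\max\{w:(0,w)\in\mathcal W\}$.

### 2.2. The complexity of the known formulations

The definitions above are lifts over $m$ second-order cones, with complexity parameter $2m$. They lead to interior point methods with $\mathcal O(\sqrt m)$ iterations per digit of accuracy [22]; see also [1].

Alternatively, the parameter can be bounded by the dimension, here about $nd$. The universal barrier achieves this [11, 13], but is hard to evaluate. Computable constructions reach the dimension up to logarithmic factors, for linear optimization and network flows [10] and for semidefinite optimization [19]. The best general bound known to us is therefore of order $\min\{m,nd\}$.

Our results remove the factor $d$ and the logarithms. They concern barrier parameters and iteration counts. We do not improve the running times of the specialized algorithms for maximum flow [3] or the geometric median [4].

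## 3. Many second-order cones as one Siegel cone

### 3.1. The Siegel cone

Let $\mathcal K$ be a cone and $B$ a symmetric bilinear map with $B(w,w)\in\mathcal K\setminus\{0\}$ for $w\ne0$. Their *Siegel cone* is
$$\mathrm{SC}(\mathcal K,B)=\overline{\{(x,w,t):t>0,\ tx-B(w,w)\in\mathcal K\}}.$$
The map $B$ is *homogeneous* if there is a group of automorphisms of $\mathcal K$, transitive on its interior, whose elements $g$ satisfy $gB(w,w)=B(\tilde gw,\tilde gw)$ for suitable linear maps $\tilde g$.

**Theorem 3.1** (Vinberg [21]; Güler and Tunçel [8]). *If $B$ is homogeneous, then $\mathrm{SC}(\mathcal K,B)$ is a homogeneous cone with complexity parameter $\vartheta(\mathcal K)+1$.*

The basic example is $\mathcal K=\mathbb S^n_+$ with $B(U,U)=U^TU$ for $U\in\mathbb R^{p\times n}$. This map is homogeneous, because $P^TB(U,U)P=B(UP,UP)$ for every nonsingular $P$. We denote its Siegel cone by $\mathcal S_{n,p}$. It has the barrier $-\ln\det(X-U^TU/t)-\ln t$, with parameter $n+1$. The cone used in [14] is $\mathcal S_{n,n}$.

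On the slice $t=1$ the parameter drops by one. The following lemma is a special case of the composition rules in [13, Chapter 5].

**Lemma 3.2.** *Let $\phi$ be a self-concordant barrier for $\mathcal K$ with parameter $\vartheta$, and let $x_0\in\operatorname{int}\mathcal K$. Then $\phi(x_0-B(w,w))$ is a self-concordant barrier with parameter $\vartheta$ for the compact convex set $\{w:x_0-B(w,w)\in\mathcal K\}$.*

*Proof.* Pairing with an interior point of the dual cone shows that the set is bounded. Along a line, the argument of $\phi$ has the form $x+tx'-t^2b$ with $b\in\mathcal K$. Let $\psi(t)$ be the resulting function, and put $\alpha^2=D^2\phi[x',x']$ and $\beta^2=-2D\phi[b]$.

Since $b$ is a recession direction of $\mathcal K$, we have $D^2\phi[b,b]^{1/2}\le-D\phi[b]$ [13, §2.3]. Thus at $t=0$ we get $\psi''=\alpha^2+\beta^2$, $(\psi')^2\le\vartheta\alpha^2$, and
$$|\psi'''|=\big|D^3\phi[x',x',x']-6D^2\phi[x',b]\big|\le2\alpha^3+3\alpha\beta^2\le2(\alpha^2+\beta^2)^{3/2}.\qquad\square$$

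### 3.2. The capacity constraints as a Schur complement

Put
$$v_l=c_l(1-\|u_l\|^2),\qquad L(u)=\sum_l v_la_la_l^T.$$
We replace the $m$ constraints $v_l\ge0$ by the single constraint $L(u)\succeq0$, and define
$$\mathcal Z'=\Big\{\sum_l c_la_lu_l^T:\ L(u)\succeq0\Big\}.$$

Let $U(u)\in\mathbb R^{md\times n}$ be the stack of the blocks $\sqrt{c_l}\,u_la_l^T$. It is an injective linear function of $u$, and $L(u)=L(0)-U(u)^TU(u)$. The new constraint therefore reads
$$(L(0),U(u),1)\in\mathcal S_{n,md}. \tag{1}$$

This is a proper relaxation. On a triangle with unit capacities and $d=1$, it admits $u=(\sqrt{3/2},0,0)$.

To compare $\mathcal Z'$ with $\mathcal Z$, call a nonzero vector $A^Ty$ *elementary* if its support is minimal among such vectors. Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector. This is the circuit imbalance of the row space [5].

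We call $A$ *unimodular* if all its nonzero $n\times n$ minors have the same absolute value. This is equivalent to $\kappa=1$ [5]. Totally unimodular matrices of rank $n$, and in particular the incidence matrices above, are unimodular.

**Lemma 3.3.** *For every $Y\in\mathbb R^{n\times d}$ there is an $S\in\mathbb S^n_+$ such that*
$$\kappa^{-1/2}\|Y^Ta_l\|\le a_l^TSa_l\le\kappa^{1/2}\|Y^Ta_l\|,\qquad l=1,\dots,m.$$

*Proof.* Let $\mathcal R$ be the set of $r\in\mathbb R^m_+$ for which some $S\succeq0$ satisfies $\kappa^{-1/2}r_l\le a_l^TSa_l\le\kappa^{1/2}r_l$ for all $l$. This set is convex and invariant under positive scaling. It is closed, because $A$ has rank $n$ and so $S$ stays bounded when $r$ does.

Let $y\in\mathbb R^n$. By conformal decomposition [16], $y=\sum_j y^j$, where every $A^Ty^j$ is elementary and $|a_l^Ty|=\sum_j|a_l^Ty^j|$ for all $l$. Let $\mu_j$ be the smallest nonzero value of $|a_l^Ty^j|$. Then
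$$|a_l^Ty^j|\le(a_l^Ty^j)^2/\mu_j\le\kappa|a_l^Ty^j|.$$
Hence $S=\kappa^{-1/2}\sum_j y^j(y^j)^T/\mu_j$ shows that $(|a_l^Ty|)_l\in\mathcal R$.

Now take $y=Yg$ and average over the unit vectors $g\in\mathbb R^d$. The average lies in $\mathcal R$ and is a positive multiple of $(\|Y^Ta_l\|)_l$. $\square$

For a complete graph, Lemma 3.3 is Schoenberg's theorem [18]: the distances between finitely many points of $\mathbb R^d$ are the *squared* distances between points of another Euclidean space.

**Theorem 3.4.** *For all $d\ge1$ and all positive weights,*
$$\mathcal Z\subseteq\mathcal Z'\subseteq\frac{\kappa+1}{2\sqrt\kappa}\,\mathcal Z,$$
*and $\mathcal Z'=\mathcal Z$ if and only if $A$ is unimodular. In that case (1) gives a lift of $\mathcal Z$ with complexity parameter $n+1$. The function $-\ln\det L(u)$ is a self-concordant barrier with parameter $n$ for the set defined by (1).*

*Proof.* The first inclusion is clear. The claims about parameters follow from Theorem 3.1 and Lemma 3.2.

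Let $L(u)\succeq0$. Fix $Y$, put $z_l=Y^Ta_l$, and let $s_l=a_l^TSa_l$ with $S$ from Lemma 3.3. Note that $s_l=0$ exactly when $z_l=0$; we omit these indices from the sums. The inequality $S\bullet L(u)\ge0$ says that $\sum c_ls_l\|u_l\|^2\le\sum c_ls_l$. Therefore
$$\sum_l c_lu_l^Tz_l\le\frac12\sum_l c_l\Big(s_l\|u_l\|^2+\frac{\|z_l\|^2}{s_l}\Big)\le\frac12\sum_l c_l\|z_l\|\Big(\frac{s_l}{\|z_l\|}+\frac{\|z_l\|}{s_l}\Big).$$
The last bracket is at most $\kappa^{1/2}+\kappa^{-1/2}$. Comparing support functions gives the second inclusion, and $\mathcal Z'=\mathcal Z$ if $\kappa=1$.

Now let $\kappa>1$. Keeping all $u_l$ on one coordinate axis, we may assume that $d=1$. Take an elementary vector $z=A^Ty$ with $|z_i|>|z_j|>0$, and set $u_l=\operatorname{sign}z_l$. This $u$ attains the maximum of $y$ over $\mathcal Z$. The columns with $z_l=0$ span $y^\perp$, so $L(u)$ is positive semidefinite with kernel $\mathbb Ry$.

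Choose $\alpha,\beta>0$ with
$$c_i\alpha|z_i|<c_j\beta|z_j|,\qquad c_j\beta z_j^2<c_i\alpha z_i^2.$$
Decrease $|u_i|$ by $t\alpha$ and increase $|u_j|$ by $t\beta$. By the second inequality, $y^TLy$ has a positive derivative at $t=0$, so $L\succ0$ for small $t>0$. By the first, $\sum c_lu_lz_l$ increases. We obtain a point of $\mathcal Z'\setminus\mathcal Z$. $\square$

The factor in the theorem is attained for $n=d=1$, $A=(1,\kappa)$ and $c=(\kappa,1)$.

For graphs and $d=1$, exactness rests on two familiar facts: an inequality between Laplacians implies the same inequality on all cuts [20], and cuts characterize feasible demands.

### 3.3. A second Siegel step for the anchors

We turn to (LOC). By Schoenberg's theorem there are vectors $h_l\in\mathbb R^q$, $l\in\mathcal A$, with
$$\|h_l-h_j\|^2=\|p_l-p_j\|,\qquad l,j\in\mathcal A.$$
Set $h_l=0$ for $l\notin\mathcal A$, and define
$$R(u)=\sum_l v_la_lh_l^T,\qquad s(u)=\sum_l v_l\|h_l\|^2.$$

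Let $\mathcal K_1$ be the cone of triples $(L,R,s)$ such that $L\in\mathbb S^n_+$ and
$$s-2G\bullet R+\operatorname{Tr}(G^TLG)\ge0\quad\text{for all }G\in\mathbb R^{n\times q}. \tag{2}$$
Its interior is given by $L\succ0$ and $\sigma:=s-\operatorname{Tr}(R^TL^{-1}R)>0$. The aggregated feasible set is
$$\mathcal Q=\{u:(L(u),R(u),s(u))\in\mathcal K_1\}.$$

**Theorem 3.5.** *For every instance of (LOC),*
$$\mathcal W=\Big\{\Big(\sum_l c_la_lu_l^T,\ \sum_l c_lp_l^Tu_l\Big):u\in\mathcal Q\Big\}. \tag{3}$$
*This is a lift over a homogeneous cone with complexity parameter $n+2$. If $F^*>0$, then*
$$\Phi(u)=-\ln\det L(u)-\ln\sum_{\substack{l,j\in\mathcal A\\ l<j}}v_lv_j\,\|p_l-p_j\|\;a_l^TL(u)^{-1}a_j \tag{4}$$
*is a self-concordant barrier for $\mathcal Q$ with parameter $n+1$.*

*Proof.* **Exactness.** For the triple $(L(u),R(u),s(u))$, the left side of (2) equals $\sum_l v_l\|G^Ta_l-h_l\|^2$. So $u\in\mathcal Q$ whenever all $v_l\ge0$.

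Conversely, let $u\in\mathcal Q$, fix $Y$, and put $z_l=Y^Ta_l-p_l$. Apply Schoenberg's theorem to the anchors and the facilities together. After an isometry, the resulting points lie in $\mathbb R^q\times\mathbb R^{q'}$, with anchor $p_l$ at $(h_l,0)$. Let facility $i$ be at the $i$th row of $(G,G')$. For both kinds of terms,
$$\|z_l\|=\|G^Ta_l-h_l\|^2+\|G'^Ta_l\|^2.$$
Now (2) and $L(u)\succeq0$ give $\sum_l v_l\|z_l\|\ge0$. Hence
$$\sum_l c_lu_l^Tz_l\le\sum_l c_l\frac{1+\|u_l\|^2}{2}\|z_l\|=F(Y)-\frac12\sum_l v_l\|z_l\|\le F(Y).$$
Thus the image of $u$ satisfies the supporting inequalities of $\mathcal W$ with normals $(Y,-1)$. The other normals follow by scaling, the symmetry $u\mapsto-u$, and continuity. This proves (3).

**The cone.** By (2), $\mathcal K_1$ is the dual of $\mathcal S_{n,q}$ under the pairing $L\bullet X-2\operatorname{Tr}(RU)+st$. The conjugate of the barrier of $\mathcal S_{n,q}$ is computed by substituting $U=tG^T$ and $X=S+tGG^T$. Up to a constant it is
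$$\phi_1=-\ln\det L-\ln\sigma.$$
Conjugation preserves self-concordance and the parameter [13, §2.4]. So $\phi_1$ has parameter $\vartheta(\mathcal K_1)=n+1$.

For $w=(U,V)\in\mathbb R^{md\times n}\times\mathbb R^{md\times q}$, define
$$B_1(w,w)=(U^TU,\ U^TV,\ \|V\|^2).$$
This triple lies in $\mathcal K_1$, since the left side of (2) becomes $\|V-UG\|^2$. It vanishes only for $w=0$.

The maps $(U,V)\mapsto(UP,\lambda V+UD)$, with $P$ nonsingular and $\lambda>0$, form a group. Through $B_1$ they induce
$$(L,R,s)\mapsto\big(P^TLP,\ P^T(\lambda R+LD),\ \lambda^2s+2\lambda D\bullet R+\operatorname{Tr}(D^TLD)\big).$$
Such a map multiplies $\sigma$ by $\lambda^2$, so it is an automorphism of $\mathcal K_1$. The orbit of $(I,0,1)$ is the whole interior. By Theorem 3.1, $\mathrm{SC}(\mathcal K_1,B_1)$ is homogeneous with parameter $n+2$.

Let $V(u)$ be the stack of the blocks $\sqrt{c_l}\,u_lh_l^T$. Put $w=(U(u),V(u))$ and $x_0=(L(0),R(0),s(0))$. Then $(L(u),R(u),s(u))=x_0-B_1(w,w)$, so $u\in\mathcal Q$ if and only if $(x_0,w,1)\in\mathrm{SC}(\mathcal K_1,B_1)$.

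**The barrier.** At $u=0$ we have $\sigma=\min_G\sum c_l\|G^Ta_l-h_l\|^2$. This vanishes only if each connected group of facilities is attached to a single anchor point, in which case $F^*=0$. So for $F^*>0$, Lemma 3.2 applies to $\phi_1$ and $x_0$.

It remains to identify $\sigma$. Write $t_{lj}=a_l^TL^{-1}a_j$. For the all-ones vector $e$ we have $Le=\sum_{j\in\mathcal A}v_ja_j$, so $\sum_{j\in\mathcal A}v_jt_{lj}=a_l^Te=1$ for $l\in\mathcal A$. Consequently
$$\sigma=\sum_{l,j\in\mathcal A}v_lv_jt_{lj}\big(\|h_l\|^2-h_l^Th_j\big)=\frac12\sum_{l,j\in\mathcal A}v_lv_jt_{lj}\|h_l-h_j\|^2,$$
which gives (4). $\square$

The vectors $h_l$ do not appear in (4), so they never have to be computed. For the geometric median of points that do not all coincide, the barrier is
$$\Phi(u)=-\ln\sum_{l<j}c_lc_j\|p_l-p_j\|\,(1-\|u_l\|^2)(1-\|u_j\|^2).$$
Its domain is the set where both this sum and $\sum v_l$ are positive, and its parameter is 2.

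### 3.4. The complexity of the new formulation

A point of $\mathcal Q$ may violate the individual capacities. The facilities can nevertheless be read off from the Lagrange multipliers.

**Corollary 3.6.** *Let $F^*>0$ and $0<\varepsilon<1$. In exact arithmetic, a placement $Y$ with $F(Y)\le(1+\varepsilon)F^*$ is obtained after*
$$\Big\lceil 9\sqrt{n+1}\,\ln\frac{18(n+1)}{\varepsilon}\Big\rceil$$
*Newton steps, starting from $u=0$.*

*Proof.* Put $\vartheta=n+1$, $\mathcal N=\{u:\sum c_la_lu_l^T=0\}$ and $g(Y)=(c_l(p_l-Y^Ta_l))_l$. The vectors $g(Y)$ fill the affine space $g(0)+\mathcal N^\perp$. By (3), the maximum of $\langle g(Y),\cdot\rangle$ over $\mathcal Q$ is $F(Y)$.

Call $(u,\tau)$ *centered* if $u\in\mathcal N\cap\operatorname{int}\mathcal Q$ and
$$\min_Y\|\nabla\Phi(u)-\tau g(Y)\|_u^*\le1/9,$$
where $\|\cdot\|_u^*$ is the dual local norm. The left side is the Newton decrement on $\mathcal N$, and the minimizing $Y$ is the multiplier of the Newton system. We use two standard facts.

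1. After $\tau$ is multiplied by $1+1/(8\sqrt\vartheta)$, one Newton step restores centering [15, §2.4].
2. At a centered pair, the minimizing $Y$ satisfies $F(Y)-\langle g(Y),u\rangle\le2\vartheta/\tau$. This is [12, Theorem 4.2.7], applied to the objective $g(Y)$ on $\mathcal Q$.

Let $Y^*$ be optimal. Since $\langle g(Y),u\rangle=\langle g(Y^*),u\rangle\le F^*$, we get $F(Y)\le F^*+2\vartheta/\tau$.

The function $\Phi$ is even, so $(0,\tau_0)$ is centered for $\tau_0^{-1}=9\min_Y\|g(Y)\|_0^*$. The Dikin ellipsoid at $0$ lies in $\mathcal Q$, which gives $\|g(Y^*)\|_0^*\le F^*$ and $\tau_0\ge1/(9F^*)$. It therefore suffices to increase $\tau$ by the factor $18\vartheta/\varepsilon$. $\square$

Each step solves a linear system of order $(m+n)d$. We note three special cases.

- **Geometric median.** At most $\lceil13\ln(36/\varepsilon)\rceil$ steps suffice, for any number of points in any dimension.
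- **Minimum cut.** For a connected undirected graph with $N$ nodes, take $d=1$ and make the two terminals anchors at $0$ and $1$. The barrier parameter is $N-1$. Some level set of $Y$ is then a cut within a factor $1+\varepsilon$ of the minimum.
- **Convex clustering** [9]. For $N$ points, the rows of $P$, one minimizes $\frac12\|Y-P\|^2+\sum_{i<j}c_{ij}\|y_i-y_j\|$. The solution is $P$ minus its projection onto the demand set of the complete graph, with the deleted row restored. Theorem 3.4 and one convex quadratic constraint give barrier parameter $N$. The bounds of Section 2.2 are of order $N^2$ when $d\ge N$.

## 4. Lower bounds

### 4.1. Arbitrary cones

Chains of faces are a known obstruction to lifts [7]. We combine them with a bound of Nesterov [12, Theorem 4.3.1], in the following form. Suppose that $x\in\operatorname{int}\mathcal K$, $b_1,\dots,b_k\in\mathcal K$ and $x-\sum b_i\in\mathcal K$. If $\beta>0$ and $x-\beta b_i\notin\operatorname{int}\mathcal K$ for all $i$, then $\vartheta(\mathcal K)\ge k/\beta$.

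**Theorem 4.1.** *Every lift of $\mathcal Z$ has complexity parameter at least $n+1$. If $F^*>0$, every lift of $\mathcal W$ has complexity parameter at least $n+2$.*

*Proof.* Let a compact set $C=\pi(\mathcal K\cap\mathcal H)$ have a strictly increasing chain of $k\ge2$ nonempty faces. We claim that $\vartheta(\mathcal K)\ge k$.

Since $C$ is not a cone, $0\notin\mathcal H$. The preimages of the faces are faces of $\mathcal K\cap\mathcal H$. They generate faces $\{0\}=\mathcal F_0\subsetneq\mathcal F_1\subsetneq\dots\subsetneq\mathcal F_k$ of $\mathcal K$.

Fix $\eta>0$ and take $b_i\in\mathcal F_i\setminus\mathcal F_{i-1}$ and $b_{k+1}\in\operatorname{int}\mathcal K$. We have $\sum_{j<i}b_j-\eta b_i\notin\mathcal K$, since otherwise $b_i\in\mathcal F_{i-1}$. As $\mathcal K$ is closed, we can scale down $b_2,\dots,b_{k+1}$ in turn so that $x=\sum_{j\le k+1}b_j$ satisfies $x-(1+\eta)b_i\notin\mathcal K$ for all $i\le k$. Hence $\vartheta(\mathcal K)\ge k/(1+\eta)$, and the claim follows.

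Taking the first column maps $\mathcal Z$ onto a polytope of dimension $n$. So $\mathcal Z$ has a chain of $n+1$ nonempty faces.

For $\mathcal W$, choose $Y$ so that $Y^Ta_l=p_l$ for $n$ independent columns $a_l$. On the face exposed by $(Y,-1)$, the $u_l$ with $Y^Ta_l=p_l$ range over their balls and the others are fixed. This face therefore also maps onto a polytope of dimension $n$. It is a proper face, because $F(Y)>0$ and $0\in\mathcal W$. So $\mathcal W$ has a chain of $n+2$ nonempty faces. $\square$

### 4.2. Symmetric cones

A symmetric cone $\mathcal K$ is a product of half-lines, second-order cones, and irreducible cones of rank at least three [6]. Its complexity parameter is its rank [8].

Let $\delta(\mathcal K)$ be the number of second-order factors plus the total dimension of the factors of rank at least three. An irreducible factor of rank $r$ has dimension at most $3r^2$, so $\delta(\mathcal K)\le3\vartheta(\mathcal K)^2$.

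**Theorem 4.2.** *Consider an instance of (LOC) with $d\ge2m$ in which the distinct anchors are affinely independent and no two terms join the same pair of points. If $\mathcal W$ has a lift over a symmetric cone $\mathcal K$, then $\delta(\mathcal K)\ge m/2$. In particular $\vartheta(\mathcal K)\ge\sqrt{m/6}$, and $\vartheta(\mathcal K)\ge m$ if $\mathcal K$ is a product of second-order cones and half-lines.*

The proof uses smooth local selections from the lift, a device familiar from [17]. It shows that the third derivative of $F$ must vanish on a large subspace.

*Proof.* Passing to a face of $\mathcal K$ does not increase $\delta$, so we may assume that $\mathcal H$ meets $\operatorname{int}\mathcal K$. Suppose that $\delta=\delta(\mathcal K)<m/2$.

**A subspace of small codimension.** Let $\Omega$ be the open set of placements for which the facilities and the distinct anchors together are affinely independent. It is nonempty, as there are at most $2m$ of these points. The function $F$ is analytic on $\Omega$.

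Through the lift, $F(Y)$ is the optimal value of a conic problem that satisfies Slater's condition. Let $x(Y),s(Y)\in\mathcal K$ be an optimal solution and an optimal dual slack. The objective value of $x(Y)$, as a function of the parameter $Y'$, is an affine minorant of $F$ that touches it at $Y$. So for $Y,Y'\in\Omega$,
$$\Delta(Y',Y):=\langle s(Y'),x(Y)\rangle=F(Y')-F(Y)-\nabla F(Y)\bullet(Y'-Y).$$

All data are semialgebraic, so $x$ and $s$ can be chosen semialgebraic [2]. After shrinking $\Omega$, they are continuously differentiable, and each of their components in a factor of $\mathcal K$ vanishes either everywhere or nowhere.

By complementarity, a half-line contributes nothing to $\Delta$. Neither does any factor with a vanishing component. The remaining factors behave as follows.

- In a second-order factor the components are $\alpha(1,\omega)$ and $\beta(1,-\omega)$, with $\alpha,\beta>0$ and $\|\omega\|=1$. The contribution is $\alpha(Y)\beta(Y')(1-\omega(Y)^T\omega(Y'))$. It is symmetric in $Y,Y'$ if $\alpha/\beta$ has the same value at both points.
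- In a factor of higher rank, the contributions to $\Delta(Y',Y)$ and $\Delta(Y,Y')$ vanish if the component of $x$ has the same value at both points.

Thus $\Delta$ is symmetric on the level sets of a $C^1$ map from $\Omega$ to $\mathbb R^\delta$. Fix a point $Y$ where this map has maximal rank. Its level set is a manifold near $Y$, whose tangent space $\mathcal T$ has codimension at most $\delta$. Taylor's formula gives
$$\Delta(Y+H,Y)-\Delta(Y,Y+H)=-\tfrac16D^3F(Y)[H,H,H]+\mathcal O(\|H\|^4).$$
Hence the cubic form $D^3F(Y)$ vanishes on $\mathcal T$.

**The cubic form.** Put
$$z_l=Y^Ta_l-p_l,\qquad \gamma_l=\frac{c_l}{\|z_l\|^2},\qquad \xi_l(H)=\frac{a_l^THz_l}{\|z_l\|},\qquad M(H)=\sum_l\gamma_l\xi_l(H)a_la_l^T.$$
Differentiating each norm three times gives
$$-\tfrac13D^3F(Y)[H,H,H]=M(H)\bullet HH^T-\sum_l\gamma_l\xi_l(H)^3. \tag{5}$$

Let $E$ be the span of the $z_l$, so that $\dim E^\perp\ge m$. Let $\mathcal T_1$ consist of the matrices in $\mathcal T$ whose rows lie in $E$.

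Take $H\in\mathcal T_1$ and $0\ne y\in\mathbb R^n$. Since $\dim E^\perp>\delta$, there is a nonzero $g\in E^\perp$ with $yg^T\in\mathcal T$. Replacing $H$ by $H+yg^T$ changes (5) by $\|g\|^2y^TM(H)y$, and this must be zero. Therefore $M(H)=0$. It follows that $\sum\gamma_l\xi_l^3$ vanishes on the subspace $\Xi=\xi(\mathcal T_1)$ of $\mathbb R^m$.

**Counting dimensions.** The forms $\xi_l$ are linearly independent on the matrices with rows in $E$. Indeed, a dependence would give $\sum\mu_la_lz_l^T=0$. Row $i$ of this equation involves the vectors from facility $i$ to distinct other points of an affinely independent set. So $\mu_l=0$ for every term containing $i$, and hence for every term. It follows that $\dim\Xi\ge m-\delta>m/2$.

On the other hand, choose $\bar\xi\in\Xi$ whose support $J$ contains the supports of all vectors of $\Xi$. By polarization, the quadratic form $\sum_{l\in J}\gamma_l\bar\xi_l\xi_l^2$ vanishes on $\Xi$. This form is nondegenerate on $\mathbb R^J$, so $\dim\Xi\le|J|/2\le m/2$, a contradiction. $\square$

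For the geometric median of $m\ge2$ affinely independent points in $\mathbb R^{2m}$, our homogeneous lift has parameter 3, while every symmetric lift has parameter at least $\sqrt{m/6}$.

With a single anchor at the origin, the theorem also covers the set $\mathcal Z$ of a connected simple graph. For the complete graph on $N$ nodes and $d\ge N(N-1)$, the Siegel lift has parameter $N$. Every second-order cone lift has parameter at least $N(N-1)/2$.

## 5. Conclusions

Adding the capacity constraints into the Schur complement (1) preserves the feasible demands exactly when the constraint matrix is unimodular. For such matrices, and for location problems with positive optimal value, Siegel cones give lifts with the least possible complexity parameter. On the instances of Theorem 4.2, their advantage over symmetric cones is unbounded.

The construction has limitations. The Newton systems are in general dense. The method returns optimal values, cuts and locations, but its variable $u$ need not be a feasible flow. Offsets $p_l$ are also allowed only on the anchor terms. Whether minimum cost flow with arbitrary arc costs has a homogeneous lift with parameter $\mathcal O(n)$ is left open.
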